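\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}

\title{Distributional regression and its evaluation with many scores:\\ the limits of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic forecast is issued once and is then judged by users who apply different scoring rules. Pic, Dombry, Naveau and Taillardat showed that, with $d$ covariates, a kernel predictor tuned to the H\"older exponent $h\in(0,1]$ attains the minimax rate $n^{-2h/(2h+d)}$ for the Continuous Ranked Probability Score (CRPS). The same predictor attains this rate for all kernel scores whose kernel is dominated by the Euclidean distance, regularity being measured with the score in use. We determine how far it can be improved over this family of scores. For outcomes in $\R^m$, and in particular for real outcomes, no predictor is rate optimal for all these scores at two values of $h$. Up to constants, the worst-case risks of any predictor are matched, for all $h$, by a kernel predictor with a single deterministic bandwidth. For outcomes in $[0,1]^m$, two or more exponents can be handled together if and only if none exceeds $d/(2m)$, and the only alternative to a fixed bandwidth is to adapt to all $h$ at the additive price $n^{-1/(m+1)}$. Beyond this threshold, forecasts with negative probabilities attain pairs of rates that no probabilistic forecast can attain.
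\end{abstract}

\section{Introduction}

A postprocessed weather forecast serves many users. One is concerned with frost, another with wind power, and a third with the joint behaviour of several stations. Accordingly, forecasts are verified with the CRPS, but also with weighted and transformed versions of it and with other kernel scores \citep{GR07,AGZ23}. A main attraction of distributional regression is that one fitted model can serve all these purposes \citep[see, e.g.,][]{Cevid22}. However, some features of the outcome vary smoothly with the covariates and others do not, so that different users would like different amounts of smoothing.

\citet{Pic23} proved that the minimax rate for the CRPS on a class of $h$-H\"older conditional distributions is $n^{-2h/(2h+d)}$, as in point regression. It is attained by a kernel predictor whose bandwidth depends on $h$. They asked about other strictly proper scores and metrics. Rates have since been found for the Wasserstein distance \citep{DMP23} and for energy and Fourier scores \citep{KTG26}, and \citet{DZ24} studied model selection and aggregation for the CRPS. These works consider one criterion at a time.

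The natural improvement of the kernel predictor is to remove its dependence on $h$. For one squared error criterion and bounded outcomes, a validation sample does this at the cost of a constant factor \citep[Chapter~7]{Gyorfi02}. For several criteria, the closest result we know is also positive: \citet{Matsuda22} showed that, in a Gaussian sequence model with a fixed number of components, one estimator adapts to the smoothness under all quadratic losses at once. Guarantees for many losses are also studied in sequential prediction \citep{CV09} and under the name of omniprediction \citep{Gopalan22}, where the benchmark is a class of competitors. In that setting, \citet{LLR26} prove polynomial lower bounds on the online regret for infinite families of proper losses.

We show that in distributional regression, adaptation for all kernel scores is in general impossible, and that the loss is a power of $n$. For $h\in(0,1]$ and for the kernel scores dominated by the CRPS or the energy score, we find exactly which sets of exponents can be handled together. We also find all achievable worst-case risks up to constants. To our knowledge, these questions have not been studied before.

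Section~\ref{sec:prelim} sets out the framework. Section~\ref{sec:rates} states the two main theorems. The upper bounds are given in Sections~\ref{sec:kernel} and~\ref{sec:agg}, and the lower bound, which is the main contribution, in Section~\ref{sec:lower}. Section~\ref{sec:crps} treats predictors that are only assumed to be optimal for the CRPS, and Section~\ref{sec:signed} treats signed predictors. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributional regression framework}

Let $(X,Y)\in[0,1]^d\times\cY$ have distribution $P$, where $\cY=\R^m$ or $\cY=[0,1]^m$. We write $|\cdot|$ for the Euclidean norm, $\mathcal M(\cY)$ for the probability measures on $\cY$ with a finite first moment, and $Ff=\int f\,\rmd F$. The target is the conditional distribution $F_x^*\in\mathcal M(\cY)$ of $Y$ given $X=x$. A \emph{predictor} $\hat F_n$ is a measurable map that sends a sample $D_n\sim P^n$ and a point $x$ to $\hat F_{n,x}\in\mathcal M(\cY)$. It is not told which score will be used.

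\subsection{Kernel scores and evaluation of distributional regression}

Let $\Phi$ be the set of maps $\phi$ from $\cY$ to a separable real Hilbert space such that
\[
\|\phi(y)-\phi(y')\|^2\le|y-y'|,\qquad y,y'\in\cY .
\]
Each $\phi\in\Phi$ defines the proper score
\[
S_\phi(F,y)=\|F\phi-\phi(y)\|^2=\E\varrho(Z,y)-\tfrac12\E\varrho(Z,Z'),
\]
where $\varrho(y,y')=\|\phi(y)-\phi(y')\|^2$ and $Z,Z'\sim F$ are independent. These are the kernel scores of \citet{GR07} whose kernel $\varrho$ vanishes on the diagonal and is dominated by the distance. The score is strictly proper if and only if $F\mapsto F\phi$ is injective.

For $m=1$, the map $\phi(y)=\one_{\{y\le\cdot\}}-\one_{\{0\le\cdot\}}\in L^2(\R)$ gives the CRPS. The family also contains the weighted CRPS with weight $0\le w\le1$, the energy score of any $1$-Lipschitz transformation of the outcome and, up to scaling, the Gaussian and Laplace kernel scores.

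The excess risk of $\hat F_n$ on a new observation is
\[
\cE_\phi(\hat F_n,P)=\E\big[S_\phi(\hat F_{n,X},Y)-S_\phi(F^*_X,Y)\big]=\E\|\hat F_{n,X}\phi-F_X^*\phi\|^2 .
\]
We use the last expression also for maps $\phi$ outside $\Phi$.

\subsection{Minimax rates for a single score}

The constants $C,M>0$ are fixed throughout.

\begin{definition}\label{def:class}
For $\phi\in\Phi$ and $h\in(0,1]$, the class $\cD_\phi^{(h,C,M)}$ consists of the distributions $P$ for which, with some version of $F^*$:
\begin{enumerate}
\item[i)] $X\in[0,1]^d$;
\item[ii)] $\int\|\phi-F_x^*\phi\|^2\,\rmd F_x^*\le M$ for all $x\in[0,1]^d$;
\item[iii)] $\|F_x^*\phi-F_{x'}^*\phi\|\le C|x-x'|^h$ for all $x,x'\in[0,1]^d$.
\end{enumerate}
The \emph{flat} class $\cD_\phi^0$ is obtained by putting $C=0$ in iii).
\end{definition}

For the CRPS on $\R$, this is the class $\cD^{(h,C,M)}$ of \citet{Pic23}. The flat class describes a user for whom the covariates carry no information. Put
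\[
a_n(h)=n^{-\frac{2h}{2h+d}},\qquad
\rho_n=\begin{cases}1&\text{if }\cY=\R^m,\\ n^{-1/(m+1)}&\text{if }\cY=[0,1]^m.\end{cases}
\]
Proposition~3 of \citet{Pic23} states that $a_n(h)$ is a lower minimax rate for the CRPS when $X$ is uniform, $Y\in\{0,L\}$ and iii) holds. This transfers to every non-constant $\phi\in\Phi$. Restrict $Y$ to two points with $L:=\|\phi(y_0)-\phi(y_1)\|^2\in(0,4M]$ and project $\hat F_{n,x}\phi$ onto the segment $[\phi(y_0),\phi(y_1)]$; the two problems then coincide. Hence
\begin{equation}\label{eq:minimax}
\liminf_{n\to\infty}\ a_n(h)^{-1}\inf_{\hat F_n}\sup_{P\in\cD_\phi^{(h,C,M)}}\cE_\phi(\hat F_n,P)>0 .
\end{equation}

\subsection{The kernel predictor}

For a bandwidth $b\in(0,1]$, let $\hat F^b_{n,x}$ be the empirical distribution of the $Y_i$ with $|X_i-x|\le b$, or of all the $Y_i$ if there is no such index. With $b=n^{-1/(2h+d)}$, it attains the rate $a_n(h)$ for all $\phi\in\Phi$ at once (Proposition~\ref{prop:kernel}). So $a_n(h)$ is the minimax rate for every non-constant $\phi\in\Phi$.

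\section{Main results}

\subsection{Simultaneously attainable rates of convergence}\label{sec:rates}

\begin{definition}
A non-empty set $H\subset(0,1]$ is \emph{attainable} if there is a sequence of predictors $(\hat F_n)$ such that
\[
\sup_{P\in\cD_\phi^{(h,C,M)}}\cE_\phi(\hat F_n,P)=O(a_n(h))
\]
for every $h\in H$ and every $\phi\in\Phi$ with $S_\phi$ strictly proper. The implied constant may depend on $h$ and $\phi$.
\end{definition}

\begin{theorem}\label{th:adapt}
If $\cY=\R^m$, then $H$ is attainable if and only if it is a singleton. If $\cY=[0,1]^m$, then $H$ is attainable if and only if it is a singleton or $\sup H\le d/(2m)$.

If $H$ is not attainable, there is $\kappa>0$ with the following property. For every sequence of predictors, there are an exponent $h\in H$ and a bounded $\phi\in\Phi$, with $S_\phi$ strictly proper, such that
\[
\sup_{P\in\cD_\phi^{(h,C,M)}}\cE_\phi(\hat F_n,P)\ge n^\kappa a_n(h)\qquad\text{for infinitely many }n.
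\]
\end{theorem}

The score in the last statement depends on the sequence of predictors, but not on $n$. With one covariate and one bounded outcome, the threshold is $h=1/2$.

The second theorem also covers predictors that accept a suboptimal rate at some exponents in order to gain at others. Define the \emph{risk profile} and the \emph{flat risk} by
\[
\cR(\hat F_n,h)=\sup_{\phi\in\Phi}\ \sup_{P\in\cD_\phi^{(h,C,M)}}\cE_\phi(\hat F_n,P),
\qquad
\cV(\hat F_n)=\sup_{\phi\in\Phi}\ \sup_{P\in\cD_\phi^{0}}\cE_\phi(\hat F_n,P).
\]
Below, $B$ denotes a constant that depends only on $(d,m,C,M)$.

\begin{theorem}\label{th:profile}
Let $\mathcal F_n$ consist of the functions
\[
h\mapsto b^{2h}+\frac1{nb^d},\qquad b\in(0,1],
\]
together with the function $h\mapsto a_n(h)+n^{-1/(m+1)}$ if $\cY=[0,1]^m$.
\begin{enumerate}
\item[a)] For every $n\ge2$ and $f\in\mathcal F_n$, some predictor satisfies $\cR(\hat F_n,h)\le Bf(h)$ for all $h\in(0,1]$.
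\item[b)] For every predictor $\hat F_n$, there is $f\in\mathcal F_n$ such that $\cR(\hat F_n,h)\ge c(h)f(h)$ for all $h\in(0,1]$ with $n\ge n_0(h)$. Here $c(h)>0$ and $n_0(h)$ depend only on $(h,d,m,C,M)$.
\end{enumerate}
\end{theorem}

For real outcomes, then, no method has a better risk profile, beyond constants, than the kernel predictor of \citet{Pic23} with a suitable deterministic bandwidth. For bounded outcomes there is exactly one other option.

The proofs have three steps.
\begin{enumerate}
\item The bound of \citet{Pic23} for the kernel predictor holds for all $\phi\in\Phi$.
\item On $[0,1]^m$, predictors can be aggregated for all scores at the price $n^{-1/(m+1)}$.
\item A predictor that resolves $N$ design points for one score pays the variance $N/n$ for another score, even if the distribution is flat for that score. This holds as long as $N/n\le\min\{a_n(h),\rho_n\}$.
\end{enumerate}

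\subsection{Upper bound for the kernel predictor}\label{sec:kernel}

The following is Proposition~2 of \citet{Pic23} in Hilbert space form.

\begin{proposition}\label{prop:kernel}
For $\phi\in\Phi$, $P\in\cD_\phi^{(h,C,M)}$ and $b\in(0,1]$,
\[
\cE_\phi(\hat F_n^b,P)\le C^2b^{2h}+(2\sqrt d)^d\,\frac{2M+C^2d}{nb^d}.
\]
For $P\in\cD_\phi^0$, the same holds with $C=0$.
\end{proposition}

\subsection{Upper bound for an aggregated predictor}\label{sec:agg}

Let $\cY=[0,1]^m$. For an integer $q\ge1$, divide $\cY$ into $q^m$ congruent cubes, and let $\Gamma_q$ be the set of their centres.

\begin{proposition}\label{prop:agg}
Let $G^1,\dots,G^J$ be predictors that do not depend on $D_n$. There is a predictor $\bar F_n$, with values carried by $\Gamma_q$, such that for all $P$ and all $\phi\in\Phi$,
\[
\cE_\phi(\bar F_n,P)\le16\min_{j}\cE_\phi(G^j,P)+c_m\Big(\frac1q+\frac{q^m+\log J}{n}\Big),
\]
where $c_m$ depends only on $m$.
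\end{proposition}

The best index $j$ may change with the score. The predictor is obtained from the defensive forecasting method of \citet{CV09}. We apply it, on one half of the sample, to the kernel predictors with bandwidths $2^{-j}$, $0\le j\le\log_2n$, trained on the other half. One of these bandwidths is within a factor $2$ of $n^{-1/(2h+d)}$, and the bandwidth $1$ has risk at most $B/n$ on flat classes. This gives the following.

\begin{corollary}\label{cor:agg}
For $n\ge2$ and $q\ge1$, there is a predictor with values carried by $\Gamma_q$ such that
\[
\cR(\bar F_n,h)\le B\big(a_n(h)+1/q+q^m/n\big)\qquad\text{for all }h\in(0,1].
\]
For $q=\lceil n^{1/(m+1)}\rceil$, it satisfies $\cR(\bar F_n,h)\le B(a_n(h)+\rho_n)$ and $\cV(\bar F_n)\le B\rho_n$.
\end{corollary}

\subsection{Lower bound}\label{sec:lower}

Here $\cY$ is either of the two outcome spaces. Put $\ell_0=\min(1/3,C^2/4,M)$.

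\begin{proposition}\label{prop:lower}
For $h\in(0,1]$, there is an integer $N_0=N_0(h,d)$ with the following property. Let $0<\ell\le\ell_0$ and let $N$ be an integer with
\begin{equation}\label{eq:range}
N_0\le N\le n\min\{a_n(h),\rho_n\}.
\end{equation}
Then, for every predictor $\hat F_n$, there are $\phi\in\Phi$ and $P$ such that one of the following holds:
\begin{enumerate}
\item[(A)] $P\in\cD_\phi^{(h,C,M)}$ and $\cE_\phi(\hat F_n,P)\ge\ell N^{-2h/d}/64$;
\item[(B)] $P\in\cD_\phi^0$ and $\cE_\phi(\hat F_n,P)\ge10^{-7}\ell N/n$.
\end{enumerate}
\end{proposition}

In the construction, each of $N$ design points has a private atom in the outcome space, and a signature that is visible to a weighted CRPS. Each signature is far from the convex hull of the others. To avoid (A), the predictor must reproduce the signatures.

The score in (B) makes two checks, and the true conditional distributions pass both exactly. The first check compares the signature of the forecast with the masses that it puts on the private atoms. Since these masses are non-negative, a forecast with the right signature can pass only by putting substantial mass on the right atom. The second check asks for a correction that depends on a hidden sign attached to that atom. The sample is too small to reveal this sign, and the first check prevents the predictor from averaging it out over many atoms.

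\subsection{Predictors that are optimal for the CRPS}\label{sec:crps}

The lower bound also applies when optimality is required for the CRPS alone.

\begin{theorem}\label{th:crps}
Let $\cY=\R$ or $[0,1]$, let $h\in(0,1]$, and assume $(d,h)\ne(2,1)$. Suppose that the excess CRPS of $\hat F_n$ is $O(a_n(h))$ uniformly on the CRPS class $\cD^{(h,C,M)}$. Then, for some $c>0$ and all large $n$,
\[
\cV(\hat F_n)\ge c\min\{a_n(h),n^{-1/2}\}.
\]
The distributions that witness this bound belong to $\cD^{(h,C,M)}$ and have $Y\in[0,1]$. If $\cY=[0,1]$ or $2h\ge d$, some sequence of predictors satisfying the assumption has a flat risk of this order.
\end{theorem}

For example, take $d=h=1$. Every predictor with the optimal CRPS rate $n^{-2/3}$ has an excess risk of at least this order for some user to whom the covariate is irrelevant. For that user, the climatological forecast $n^{-1}\sum_i\delta_{Y_i}$ has excess risk at most $M/n$.

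\subsection{Forecasts with negative probabilities}\label{sec:signed}

The scores $S_\phi$ also make sense for finitely supported signed measures of total mass one. A predictor with such values is called \emph{signed}.

\begin{proposition}\label{prop:signed}
Let $\cY=[0,1]^m$, $n\ge4$ and $q\ge1$. There is a signed predictor such that, for all $h\in(0,1]$,
\[
\cR(\tilde F_n,h)\le B\Big(\frac{q^m}n+\min\Big\{a_n(h)+\frac1q,\ q^{-2hm/d}\Big\}\Big).
\]
\end{proposition}

Let $d/(2m)<h'\le1$ and take $q^m$ of order $n^{d/(2h'+d)}$. This predictor is then rate optimal at $h'$ and at every $h$ with $\frac{2h}{2h+d}\le\frac{d}{m(2h'+d)}$. For $d=m=1$, it attains the set $(0,1/4]\cup\{1\}$, which Theorem~\ref{th:adapt} rules out for probabilistic forecasts. Part of the obstruction is therefore due to positivity itself.

\section{Conclusion and Discussion}\label{sec:concl}

When the regularity is known, one kernel predictor attains the point regression rate for all the scores considered here. This does not extend to adaptation. With unbounded outcomes, a data-driven choice of smoothing can help some users, but it cannot improve the order of the worst-case guarantees given by fixed bandwidths. With outcomes in $[0,1]^m$, adaptation is free up to $h=d/(2m)$ and no further. This range shrinks as the dimension of the outcome grows.

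These are worst-case statements. The least favourable designs are discrete, as the classes of \citet{Pic23} allow, and the scores in (B) are constructed for the purpose. Smaller families of scores can behave better: Remark~\ref{rem:weighted} shows that on $[0,1]$ one predictor adapts to all $h$ for all weighted CRPS with $w\le1$. It would be interesting to know whether a threshold exists for intermediate families, such as translation-invariant kernels. We also leave open the case $(d,h)=(2,1)$ of Theorem~\ref{th:crps}; Theorems~\ref{th:adapt} and~\ref{th:profile} have no such exception. Finally, we make no claim that the aggregated predictor can be computed efficiently.

\appendix

\section{Proof of Proposition~\ref{prop:kernel}}

We follow \citet{Pic23}. Fix $x$, and let $Z$ be the number of $X_i$ with $|X_i-x|\le b$. Given $X_1,\dots,X_n$, the $\phi(Y_i)$ are independent, with means $F^*_{X_i}\phi$ and variances at most $M$. The conditional mean squared error at $x$ is therefore at most $C^2b^{2h}+M/Z$ if $Z>0$, and at most $C^2d+M$ if $Z=0$. In both cases it is at most
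\[
C^2b^{2h}+\frac{2M+C^2d}{1+Z}.
\]
The variable $Z$ is binomial with success probability $p(x)=P(|X-x|\le b)$, so $\E(1+Z)^{-1}\le1/(np(x))$. Partition $[0,1]^d$ into $\lceil\sqrt d/b\rceil^d\le(2\sqrt d/b)^d$ cubes of diameter at most $b$. Each cube contributes at most $1$ to $\E[1/p(X)]$. \qed

\section{Proof of Proposition~\ref{prop:agg}}

The next lemma is the argument of \citet{CV09}, written for a finite outcome space and followed by averaging over time.

\begin{lemma}\label{lem:df}
Let the outcome space be a finite set $\Gamma$, and let $G^1,\dots,G^J$ be fixed predictors. Let $\mathcal G$ be a countable set of real functions on $\Gamma$, with weights $\pi_g>0$ that sum to one, and put $B_g=1+\max|g|$. There is a predictor $\bar F_n$ such that, for all $P$, $g\in\mathcal G$ and $j$,
\[
\cE_g(\bar F_n,P)\le\cE_g(G^j,P)+\frac{2B_g^2\,(1+\log(J/\pi_g))}{n}.
\]
\end{lemma}

\begin{proof}
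Put $\eta_g=1/(2B_g^2)$ and, with $D=G^j_xg-Fg$,
\[
\Delta_{g,j}(F,x,y)=(Fg-g(y))^2-(G_x^jg-g(y))^2=2D\,(g(y)-Fg)-D^2 .
\]
By Hoeffding's lemma,
\begin{equation}\label{eq:super}
\sum_yF(\{y\})\exp\big(\eta_g\Delta_{g,j}(F,x,y)\big)\le\exp\big(2\eta_g^2B_g^2D^2-\eta_gD^2\big)=1 .
\end{equation}
We construct predictors $F^1,\dots,F^n$, where $F^t$ uses the first $t-1$ observations. Let
\[
W_t=\sum_{g,j}\frac{\pi_g}J\exp\Big(\eta_g\sum_{s\le t}\Delta_{g,j}(F^s_{X_s},X_s,Y_s)\Big),\qquad W_0=1.
\]
Fix the past and a point $x$. Let $U(F,y)$ be the value of $W_t$ when $X_t=x$, $F^t_x=F$ and $Y_t=y$. It is continuous in $F$ because $|\eta_g\Delta_{g,j}|\le2$. By \eqref{eq:super}, $\sum_yF(\{y\})U(F,y)\le W_{t-1}$.

Put $u_F(y)=(U(F,y)-W_{t-1})_+$. By Brouwer's theorem, the map $F\mapsto(F+u_F)/(1+\sum_yu_F(y))$ has a fixed point $F$ in the simplex. If $u_F\ne0$, then $F$ is proportional to $u_F$, so that $U(F,\cdot)>W_{t-1}$ on the support of $F$. This is impossible, and thus $\max_yU(F,y)\le W_{t-1}$. To make a measurable choice, let $F_x^t$ be the first rational point of the simplex, in a fixed enumeration, with $\max_yU(F,y)<e^{1/n}W_{t-1}$.

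Then $W_n\le e$, so that for all $g$ and $j$,
\[
\sum_{t\le n}\Delta_{g,j}(F^t_{X_t},X_t,Y_t)\le2B_g^2\,(1+\log(J/\pi_g)).
\]
The $t$-th term has expectation $\cE_g(F^t,P)-\cE_g(G^j,P)$. By Jensen's inequality, $\bar F_n=n^{-1}\sum_tF^t$ has the required property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:agg}]
Suppose first that $Y$ and all the $G^j_x$ are carried by $\Gamma_q$. List the $K=q^m$ points of $\Gamma_q$ as $\gamma_1,\dots,\gamma_K$, with $|\gamma_{k+1}-\gamma_k|=1/q$. Let $\epsilon=q^{-1/2}$, and let $\mathcal G$ be the set of functions $g:\Gamma_q\to\epsilon\mathbb Z$ with $g(\gamma_1)=0$. As in the Kolmogorov--Tikhomirov entropy bound, we code $g$ by its increments:
\[
\pi_g=3^{-(K-1)}2^{-T(g)},\qquad T(g)=\epsilon^{-1}\sum_{k<K}|g(\gamma_{k+1})-g(\gamma_k)|.
\]
These weights sum to one. Let $\bar F_n$ be given by Lemma~\ref{lem:df}.

Fix $\phi\in\Phi$. Translating $\phi$ changes no excess risk, so we assume $\phi(\gamma_1)=0$. Let $Z$ be a centred Gaussian process on $\Gamma_q$, independent of the data, with covariance $\langle\phi(y),\phi(y')\rangle$. Then $\E_Z\cE_Z=\cE_\phi$ for every predictor. Put $g=\epsilon\lfloor Z/\epsilon\rfloor\in\mathcal G$. Since $0\le Z-g<\epsilon$, we have $\cE_Z\le2\cE_g+2/q$ and $\cE_g\le2\cE_Z+2/q$. Lemma~\ref{lem:df} gives
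\[
\cE_Z(\bar F_n,P)\le4\cE_Z(G^j,P)+\frac6q+\frac{4B_g^2\,(1+\log J+K\log3+T(g))}n .
\]
We have $Z(\gamma_1)=0$ and $\E(Z(y)-Z(y'))^2\le|y-y'|$. Dudley's inequality in its tail form \citep[Section~8.1]{Vershynin18} therefore bounds $\E\max|Z|^4$, and hence $\E B_g^4$, by a constant that depends only on $m$. Each of the $K-1$ terms of $T(g)$ has $L^2$ norm at most $2$, so $\E T(g)^2\le4K^2$. Taking expectations in $Z$ and using the Cauchy--Schwarz inequality, we obtain
\[
\cE_\phi(\bar F_n,P)\le4\cE_\phi(G^j,P)+6/q+c'_m(K+\log J)/n .
\]

In general, replace each outcome by the centre of its cube. Let $P'$ and $G'^j$ be the images of $P$ and $G^j$. This operation moves each vector $F\phi$ by at most $(\sqrt m/q)^{1/2}$. Thus
\[
\cE_\phi(\bar F_n,P)\le2\cE_\phi(\bar F_n,P')+2\sqrt m/q,\qquad
\cE_\phi(G'^j,P')\le2\cE_\phi(G^j,P)+8\sqrt m/q,
\]
and the result follows from the first case.
\end{proof}

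\begin{remark}\label{rem:weighted}
For $\cY=[0,1]$, apply Lemma~\ref{lem:df} on $\Gamma_n$ to the $n+1$ functions $y\mapsto\one_{\{y\le z\}}$, with equal weights. Integrate the resulting inequality against $w(z)\,\rmd z$ on $[0,1]$, and round the outcomes as above. For every weighted CRPS with $0\le w\le1$, this gives the inequality of Proposition~\ref{prop:agg} with a remainder of order $\log(nJ)/n$. Aggregating kernel predictors then gives the rate $a_n(h)$ for all these weights and all $h\in(0,1]$.
\end{remark}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The construction has a location parameter $t\ge0$, with $t+3\ell\le1$ if $\cY=[0,1]^m$. The value $t=0$ suffices here; other values are used in Appendix~\ref{app:main}. Let $e_1$ be the first basis vector of $\R^m$ and $y^{(1)}$ the first coordinate of $y$. Put
\[
\varepsilon=N^{-h/d},\qquad\theta^2=\frac N{288\,n},\qquad r=\ell\theta^2,\qquad L=\lceil144\log N\rceil .
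\]
Choose $N_0\ge2$ such that $6(L+1)\varepsilon\le1$ for all $N\ge N_0$. The inequality $N\le na_n(h)$ is equivalent to $N/n\le\varepsilon^2$. Hence $\theta\le\varepsilon\le1/2$.

\paragraph{Signatures.}
There are vectors $\xi_1,\dots,\xi_N\in\{-1,1\}^L$ with $\xi_i\cdot\xi_j\le L/6$ for $i\ne j$. Indeed, for independent uniform vectors, each pair fails with probability at most $e^{-L/72}\le N^{-2}$ by Hoeffding's inequality. Set $\xi_{i,0}=\xi_{i,L+1}=0$ and
\[
\nu_i=\sum_{k=0}^L\Big(\frac1{3(L+1)}+\varepsilon(\xi_{i,k+1}-\xi_{i,k})\Big)\delta_{(t+k\ell/L)e_1}.
\]
This is a non-negative measure of mass $1/3$. Let $\psi(y)\in L^2([t,t+\ell])$ be the function $z\mapsto\one_{\{y^{(1)}\le z\}}$. Then $\psi\in\Phi$ and $\|\psi\|^2\le\ell$, and $S_\psi$ is a weighted CRPS of the first coordinate. With $J_k=[t+(k-1)\ell/L,\,t+k\ell/L)$, we have
\[
\nu_i\psi=\mu+\varepsilon\sqrt\ell\,v_i,\qquad
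\mu=\sum_{k=1}^L\frac{k}{3(L+1)}\one_{J_k},\qquad
v_i=\ell^{-1/2}\sum_{k=1}^L\xi_{i,k}\one_{J_k}.
\]
The $v_i$ are unit vectors, and $\langle v_i,v_j\rangle\le1/6$ for $i\ne j$.

\paragraph{Private atoms.}
Let $q=\lceil N^{1/m}\rceil$ and $t'=t+2\ell+2qr$. Divide $[t+2\ell,t']\times[0,2qr]^{m-1}$ into $q^m$ cubes of side $2r$, and let $c_1,\dots,c_N$ be the centres of $N$ of them. If $\cY=[0,1]^m$, then \eqref{eq:range} gives $N^{1+1/m}\le n$. In that case $2qr\le\ell$, so the cubes lie in $\cY$. This is the only use of the condition $N\le n\rho_n$.

Put $\omega_j(y)=(1-|y-c_j|/r)_+$. At each $y$, at most one $\omega_j(y)$ is non-zero. For any unit vectors $w_j$, it follows that
\begin{equation}\label{eq:bumps}
\theta\Big\|\sum_j(\omega_j(y)-\omega_j(y'))w_j\Big\|\le2\theta\min\Big(1,\frac{|y-y'|}r\Big)\le2\sqrt{|y-y'|/\ell}.
\end{equation}

\paragraph{The distributions.}
Let $x_1,\dots,x_N$ be distinct points of $[0,1]^d$. For $\sigma\in\{-1,1\}^N$, let $P_\sigma$ be the distribution under which $X$ is uniform on these points and $Y$, given $X=x_i$, has distribution
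\[
F_i^\sigma=\nu_i+\frac{1-\theta\sigma_i}6\,\delta_{(t+\ell)e_1}+\frac{1+\theta\sigma_i}6\,\delta_{(t+2\ell)e_1}+\frac13\,\delta_{c_i}.
\]
Let $g_0(y)$ be equal to $-1$ for $y^{(1)}\le t+\ell$, equal to $1$ for $y^{(1)}\ge t+2\ell$, and affine in between. Then
\begin{equation}\label{eq:means}
F_i^\sigma\psi=\mu+\varepsilon\sqrt\ell\,v_i,\qquad F_i^\sigma g_0=\theta\sigma_i/3,\qquad F_i^\sigma\omega_j=\one_{\{i=j\}}/3 .
\end{equation}

\paragraph{The scores.}
Define
\[
\chi=\frac{\theta}{\varepsilon\sqrt\ell}(\psi-\mu)-3\theta\sum_j\omega_jv_j,\qquad
g_\sigma=g_0-\theta\sum_j\sigma_j\omega_j,\qquad
\phi_\sigma=\frac{\sqrt\ell}9\,(\chi,g_\sigma).
\]
By \eqref{eq:bumps} and $\theta\le\varepsilon$, the increments of $\chi$ and $g_\sigma$ are at most $7\sqrt{|y-y'|/\ell}$ and $4\sqrt{|y-y'|/\ell}$, respectively. Since $7^2+4^2\le9^2$, we have $\phi_\sigma\in\Phi$. Also $\|\chi\|\le4$ and $|g_\sigma|\le2$, so $\|\phi_\sigma\|^2\le\ell\le M$. By \eqref{eq:means}, $F_i^\sigma\phi_\sigma=0$ for every $i$. Taking $F^*_x=F_1^\sigma$ away from the design points, we get
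\[
P_\sigma\in\cD^0_{\phi_\sigma}.
\]

\begin{lemma}\label{lem:core}
For any choice of the design points, if $\cE_\psi(\hat F_n,P_\sigma)\le\ell\varepsilon^2/64$ for all $\sigma$, then $\cE_{\phi_\sigma}(\hat F_n,P_\sigma)\ge10^{-7}\ell N/n$ for some $\sigma$.
\end{lemma}

\begin{proof}
Let $G$ be any probability measure on $\cY$. By \eqref{eq:means},
\[
\frac{\langle G\chi,v_i\rangle}\theta=\frac{\langle G\psi-F_i^\sigma\psi,v_i\rangle}{\varepsilon\sqrt\ell}+1-3G\omega_i-3\sum_{j\ne i}(G\omega_j)\langle v_j,v_i\rangle .
\]
The numbers $G\omega_j$ are non-negative and sum to at most one, so the last sum is at most $1/6$. Therefore
\begin{equation}\label{eq:positivity}
\frac12\le3G\omega_i+\frac{\|G\chi\|}\theta+\frac{\|G\psi-F_i^\sigma\psi\|}{\varepsilon\sqrt\ell}.
\end{equation}

We bound the first term on the right by randomizing the signs, as in Assouad's method \citep[Chapter~2]{Tsybakov09}. Draw $\sigma$ uniformly, then $D_n\sim P_\sigma^n$, and an independent uniform index $I$. Put $G=\hat F_{n,x_I}$ and
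\[
A_\psi=\E\|G\psi-F_I^\sigma\psi\|^2,\qquad A_\chi=\E\|G\chi\|^2,\qquad A_g=\E(Gg_\sigma)^2 .
\]
By assumption, $A_\psi\le\ell\varepsilon^2/64$. The average of $\cE_{\phi_\sigma}(\hat F_n,P_\sigma)$ over $\sigma$ is $\ell(A_\chi+A_g)/81$.

Let $u_j=\E[\sigma_j\mid D_n]$. Then $\E|u_j|$ is the total variation distance between the distributions of $D_n$ given $\sigma_j=1$ and given $\sigma_j=-1$. If $\sigma$ and $\sigma'$ differ only at $j$, convexity of the Kullback--Leibler divergence gives
\[
\mathrm{KL}(P_\sigma^n,P_{\sigma'}^n)\le\frac n{3N}\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{n\theta^2}N=\frac1{288}.
\]
By Pinsker's inequality and convexity of the total variation distance, $\E|u_j|\le1/24$.

The likelihood is a product of factors that each involve a single $\sigma_j$. So the signs are independent given $D_n$. Since $G$ is a function of $(D_n,I)$,
\begin{align*}
\E[(Gg_\sigma)^2\mid D_n,I]\ge\operatorname{Var}(Gg_\sigma\mid D_n,I)
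&=\theta^2\sum_j(G\omega_j)^2(1-u_j^2)\\
&\ge\theta^2(G\omega_I)^2(1-|u_I|)^2 .
\end{align*}
As $G\omega_I\le(G\omega_I)(1-|u_I|)+|u_I|$, we obtain $\E[G\omega_I]\le\sqrt{A_g}/\theta+1/24$. Taking expectations in \eqref{eq:positivity} with $i=I$ now yields
\[
\frac12\le\frac{3\sqrt{A_g}}\theta+\frac18+\frac{\sqrt{A_\chi}}\theta+\frac18\le\frac{\sqrt{10(A_g+A_\chi)}}\theta+\frac14 .
\]
Hence $A_g+A_\chi\ge\theta^2/160$. The lemma follows because $81\cdot160\cdot288<10^7$.
\end{proof}

The next lemma shows that condition iii) only needs to be checked at the design points.

\begin{lemma}\label{lem:ext}
Let $X$ take the values $x_1,\dots,x_N$, with conditional distributions $F_1,\dots,F_N$. If $\|F_i\phi-F_j\phi\|\le C|x_i-x_j|^h$ for all $i,j$, then iii) holds for a version of $F^*$ whose values are mixtures of the $F_i$.
\end{lemma}

\begin{proof}
For $h\le1$, an $h$-H\"older map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant \citep{Minty70}. Extend $x_i\mapsto F_i\phi$, and compose with the metric projection onto the convex hull of the $F_i\phi$. Call the result $f$. Away from the design points, put $F^*_x=\sum_ip_i(x)F_i$, where $p(x)$ is the probability vector of least Euclidean norm with $\sum_ip_i(x)F_i\phi=f(x)$. This choice is measurable.
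\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose the $x_i$ in $N^{-1/d}\mathbb Z^d\cap[0,1]^d$. For $i\ne j$,
\[
\|F_i^\sigma\psi-F_j^\sigma\psi\|\le2\sqrt\ell\,\varepsilon\le C|x_i-x_j|^h .
\]
Since $\|\psi\|^2\le M$, Lemma~\ref{lem:ext} gives $P_\sigma\in\cD_\psi^{(h,C,M)}$. If (A) fails for all the pairs $(\psi,P_\sigma)$, then Lemma~\ref{lem:core} gives (B) for some pair $(\phi_\sigma,P_\sigma)$.
\end{proof}

In both cases, the pair $(\phi,P)$ has the following further properties.
\begin{itemize}
\item[(P1)] $\|\phi\|^2\le M$, and $\phi$ is constant on each of the sets $\{y^{(1)}\le t\}$ and $\{y^{(1)}\ge t'\}$.
\item[(P2)] $X$ takes $N$ values, at mutual distance at least $N^{-1/d}$. The outcome lies in a finite subset of $\{t\le y^{(1)}\le t'\}$.
\item[(P3)] If $\cY=[0,1]^m$, then $t'\le t+3\ell$ and the other coordinates of $Y$ lie in $[0,\ell]$.
\end{itemize}

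\section{Proofs of Theorems~\ref{th:adapt} and~\ref{th:profile}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Singletons are attainable by Proposition~\ref{prop:kernel}. On $[0,1]^m$, we have $\rho_n\le a_n(h)$ when $h\le d/(2m)$. So every $H$ with $\sup H\le d/(2m)$ is attainable by Corollary~\ref{cor:agg}.

In the remaining cases, $H$ contains two exponents $h<h'$, with $h'>d/(2m)$ if $\cY=[0,1]^m$. We can then choose $\beta$ with
\[
\frac d{2h'+d}<\beta<\frac d{2h+d},
\]
and also $\beta<m/(m+1)$ if $\cY=[0,1]^m$. Let $N=\lfloor n^\beta\rfloor$. There is $\kappa>0$ such that, for all large $n$, condition \eqref{eq:range} holds and
\[
N^{-2h/d}\ge n^{2\kappa}a_n(h),\qquad N/n\ge n^{2\kappa}a_n(h').
\]

Fix a sequence of predictors. We apply the construction of Appendix~\ref{app:lower} in successive slabs, with parameters $(t_k,\ell_k,n_k)$ and $N_k=\lfloor n_k^\beta\rfloor$, for $k\ge1$. Take $\ell_k=2^{-k}\ell_0$. Take $n_k$ increasing and large enough for the preceding inequalities and for $10^{-7}4^{-k}\ell_kn_k^\kappa\ge1$. On $[0,1]^m$, put $t_1=1-3\ell_0$ and $t_{k+1}=t_k+3\ell_k$. On $\R^m$, put $t_1=0$ and $t_{k+1}=t_k'+1$. We obtain $h_k\in\{h,h'\}$, $\phi_k\in\Phi$ and $P_k\in\cD_{\phi_k}^{(h_k,C,M)}$ such that
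\begin{equation}\label{eq:blocks}
4^{-k}\cE_{\phi_k}(\hat F_{n_k},P_k)\ge n_k^\kappa a_{n_k}(h_k).
\end{equation}

Let $T_k$ be the support of $Y$ under $P_k$. By (P1)--(P3), $\phi_l$ is constant on $T_k$ for $l\ne k$. Moreover, the sets $T_k$ converge to $e_1$ on the cube and to infinity on $\R^m$. So each compact subset of $\cY\setminus\{e_1\}$ meets only finitely many of them.

We add a component that makes the score strictly proper. Choose real functions $f_s\in\Phi$, $s\ge1$, with $|f_s|\le1$ and compact support in $\cY\setminus\{e_1\}$, whose span is dense in $C_0(\cY\setminus\{e_1\})$. The numbers $Ff_s$ determine the probability measure $F$. Choose $\alpha_s>0$ such that $2^s\alpha_s\le\min(1,\sqrt M)$, and such that $2^s\alpha_s\le CN_k^{-1/d}/2$ for the finitely many $k$ for which $T_k$ meets the support of $f_s$. Then $\zeta=(\alpha_sf_s)_{s\ge1}$ belongs to $\Phi$. It satisfies $\|\zeta\|^2\le M$ everywhere and $\|\zeta\|\le CN_k^{-1/d}/2$ on $T_k$. Define the orthogonal sum
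\[
\phi=\big(\zeta/2,\ (2^{-k}\phi_k)_{k\ge1}\big).
\]
Since $\frac14+\sum_k4^{-k}\le1$, we have $\phi\in\Phi$ and $\|\phi\|^2\le M$. The score $S_\phi$ is strictly proper.

Let $x_i\ne x_j$ be design points of $P_k$, with conditional distributions $F_i$ and $F_j$. The components $\phi_l$ with $l\ne k$ cancel in $F_i\phi-F_j\phi$. Hence
\[
\|F_i\phi-F_j\phi\|^2\le\tfrac14C^2N_k^{-2/d}+4^{-k}C^2|x_i-x_j|^{2h_k}\le C^2|x_i-x_j|^{2h_k}.
\]
By Lemma~\ref{lem:ext}, $P_k\in\cD_\phi^{(h_k,C,M)}$. Finally, $\cE_\phi\ge4^{-k}\cE_{\phi_k}$, and one of the values $h,h'$ occurs infinitely often among the $h_k$. The conclusion follows from \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:profile}]
Part a) follows from Proposition~\ref{prop:kernel} and Corollary~\ref{cor:agg}.

For b), write $\cV=\cV(\hat F_n)$ and $\cR(h)=\cR(\hat F_n,h)$. Since $\cR(h)\ge\cV$, we may assume that $\cV$ is finite. Put $\gamma=10^{-7}\ell_0$ and $N_*=\lfloor n\cV/\gamma\rfloor+1$. This integer does not depend on $h$, and
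\[
\cV<\gamma N_*/n\le\cV+\gamma/n .
\]
Below, $c$ denotes positive constants that depend only on $(h,d,m,C,M)$, and $n$ is large in terms of the same quantities. By \eqref{eq:minimax}, $\cR(h)\ge c\,a_n(h)\ge c/n$. Therefore
\begin{equation}\label{eq:var}
\cR(h)\ge c\,\big(a_n(h)+N_*/n\big).
\end{equation}

If $N_*>n\rho_n$, then $\cR(h)\ge c(a_n(h)+\rho_n)$. On $[0,1]^m$ this is the claim. On $\R^m$, where $\rho_n=1$, it is the claim with $b=1$.

If $N_*\le n\rho_n$, take $b=N_*^{-1/d}$. By \eqref{eq:var}, it remains to prove that $\cR(h)\ge cN_*^{-2h/d}$. When $N_*>na_n(h)$, we have $N_*^{-2h/d}\le a_n(h)$, and \eqref{eq:var} suffices. Otherwise, $N=\max(N_*,N_0)$ satisfies \eqref{eq:range}. Apply Proposition~\ref{prop:lower} with $\ell=\ell_0$. Alternative (B) is excluded because $\cV<\gamma N/n$. So (A) holds, and
\[
\cR(h)\ge\ell_0(N_0N_*)^{-2h/d}/64 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:crps}}

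We use the construction of Appendix~\ref{app:lower} with $m=1$, $t=0$, $c_1<\dots<c_N$ and
\[
N_0\le N=2^{dk}\le\min\{\sqrt n,\,na_n(h)\}
\]
for an integer $k$. We must place the design points so that $P_\sigma$ belongs to the CRPS class.

We have $|c_i-c_j|=2r|i-j|$ and $2r\le\ell N/n\le\ell\min(N^{-1},\varepsilon^2)$. Identify measures with their distribution functions. Integrating over $[0,\ell)$, $[\ell,2\ell)$ and $[2\ell,\infty)$ gives
\[
\|F_i^\sigma-F_j^\sigma\|_{L^2}^2\le4\ell\varepsilon^2+\frac{\ell\theta^2}9+\frac{2r|i-j|}9\le5\ell\big(\varepsilon^2+|i-j|\min(N^{-1},\varepsilon^2)\big).
\]
We claim that the design points can be chosen so that, for $i\ne j$,
\begin{equation}\label{eq:design}
\varepsilon^2+|i-j|\min(N^{-1},\varepsilon^2)\le A|x_i-x_j|^{2h},
\end{equation}
where $A$ depends only on $(h,d)$. Since $(d,h)\ne(2,1)$, we have $d=1$ or $2h<d$.

If $d=1$, take $x_i=i/N$. Then $|x_i-x_j|^{2h}\ge\varepsilon^2$. This quantity is also at least $|i-j|/N$ if $2h\le1$, and at least $|i-j|\varepsilon^2$ if $2h>1$. So \eqref{eq:design} holds with $A=2$.

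If $2h<d$, put $\lambda=2^{d/(2h)}>2$ and $\tau_l=\frac12(2^{-l}+(\lambda-1)\lambda^{-l})$, so that $\sum_{l\ge1}\tau_l=1$. Write $i-1$ in base $2^d$, most significant digit first, and regard its $k$ digits as vectors $z_1(i),\dots,z_k(i)\in\{0,1\}^d$. Set $x_i=\sum_{l\le k}\tau_lz_l(i)$. If the digits of $i-1$ and $j-1$ first differ at position $l$, then $|i-j|/N\le2^{-d(l-1)}$ and
\[
|x_i-x_j|\ge\tau_l-\sum_{l<l'\le k}\tau_{l'}\ge\tfrac12\big(2^{-k}+(\lambda-2)\lambda^{-l}\big).
\]
Since $(2^{-k})^{2h}=\varepsilon^2$ and $(\lambda^{-l})^{2h}=2^{-dl}$, this proves \eqref{eq:design}.

Take $\ell=\min(\ell_0,C^2/(5A))$. The $F_i^\sigma$ are carried by $[0,3\ell]\subset[0,1]$, so any mixture $F$ of them has $\int F(1-F)\le3\ell/4\le M$. By Lemma~\ref{lem:ext}, $P_\sigma\in\cD^{(h,C,M)}$.

Suppose that the excess CRPS on this class is at most $A'a_n(h)$ for large $n$. Fix $\eta\in(0,1]$ with $\ell\eta^{-2h/d}/64\ge A'$. Let $N$ be the largest power of $2^d$ not exceeding $\eta\min\{\sqrt n,na_n(h)\}$. The excess risk $\cE_\psi$ is at most the excess CRPS, so
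\[
\cE_\psi(\hat F_n,P_\sigma)\le A'a_n(h)\le\ell\varepsilon^2/64\qquad\text{for all }\sigma.
\]
For large $n$, Lemma~\ref{lem:core} gives $\cV(\hat F_n)\ge10^{-7}\ell\,2^{-d}\eta\min\{n^{-1/2},a_n(h)\}$.

For the last assertion, use the kernel predictor with $b=n^{-1/(2h+d)}$ if $2h\ge d$. If $2h<d$ and $\cY=[0,1]$, use the predictor of Corollary~\ref{cor:agg}. \qed

\section{Proof of Proposition~\ref{prop:signed}}

On the first half of the sample, compute the predictor $\bar F_x=\sum_{\gamma\in\Gamma_q}p_\gamma(x)\delta_\gamma$ of Corollary~\ref{cor:agg}. We work conditionally on this half. Divide $[0,1]^d$ into $\lceil q^{m/d}\rceil^d$ congruent cubes. Let $V$ be the span of their indicators and of the functions $p_\gamma$, so that $\dim V\le(1+2^d)q^m$.

On the second half $(X_i,Y_i)_{i\le k}$, we use the estimator of \citet{FW02}, and we repeat their leave-one-out argument in Hilbert space. Put $X_{k+1}=x$. Let $\Pi$ be the orthogonal projection of $\R^{k+1}$ onto $\{(f(X_i))_{i\le k+1}:f\in V\}$. Define
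\[
W_j(x)=(1-\Pi_{k+1,k+1})\Pi_{k+1,j},\qquad
\tilde F_{n,x}=\sum_{j\le k}W_j(x)\delta_{Y_j}+\Big(1-\sum_{j\le k}W_j(x)\Big)\delta_0 .
\]

Fix $\phi\in\Phi$, translated so that $\phi(0)=0$. Then $\|\phi\|^2\le\sqrt m$. Let $(X_{k+1},Y_{k+1})$ be the test observation, and put $U_i=\phi(Y_i)$ and $\hat U_i=\sum_j\Pi_{ij}U_j$. When observation $i$ is predicted from the others, the error is
\[
(1-\Pi_{ii})(\hat U_i-\Pi_{ii}U_i)-U_i=(1-\Pi_{ii})(\hat U_i-U_i)-\Pi_{ii}(2-\Pi_{ii})U_i .
\]
By convexity, its squared norm is at most $\|\hat U_i-U_i\|^2+4\sqrt m\,\Pi_{ii}$.

Let $f$ be any Hilbert-valued function whose coordinates lie in $V$. Then $\sum_i\|\hat U_i-U_i\|^2\le\sum_i\|f(X_i)-U_i\|^2$. Also, $\sum_i\Pi_{ii}\le\dim V$. Averaging over $i$, using exchangeability and subtracting the Bayes risk, we find
\[
\cE_\phi(\tilde F_n,P)\le\E\|f(X)-F_X^*\phi\|^2+\frac{4\sqrt m\,\dim V}{k+1}.
\]
Let $P\in\cD_\phi^{(h,C,M)}$. For $f(x)=\bar F_x\phi$, the first term has expectation at most $B(a_n(h)+1/q+q^m/n)$ over the first half of the sample. If instead $f$ is equal on each cube to the value of $F^*_x\phi$ at its centre, the first term is at most $C^2d\,q^{-2hm/d}$. The better of the two choices gives the result. \qed

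\end{document}
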